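# Minimax Confidence Estimates for Concave-Convex Sigmoid Throughput Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Throughput over a dedicated connection can be modeled, as a function of round trip time (RTT), by two sigmoids joined at a transition point. Rao, Sen, Liu, Kettimuthu and Foster bounded the excess error of the least-squares fit by $N^{-1/2}$, up to logarithms, for $N$ measurements. General aggregation methods achieve $(\log N)/N$. We determine the optimal distribution-free guarantee up to absolute constants. Suppose that the measurements are i.i.d., throughput lies in $[0,1]$, RTTs take at most $n$ values in $[0,T]$, and the sigmoid slopes and centers are bounded by $A$ and $T$, with $AT\ge1$. Then the minimax excess squared error at confidence $1-\delta\ge7/8$ is of order $\min\{1,\log(\Lambda/\delta)/N\}$, where $\Lambda=\min\{n,N,\log(eNAT)\}$. For the subclass with a decreasing concave piece followed by a decreasing convex piece, $\Lambda$ is replaced by $\min\{n,\log(eN)\}$, and the upper bound needs no parameter bounds. With three or more RTT values, no method that returns a single two-sigmoid profile improves on $N^{-1/2}$ in the worst case.

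**Keywords:** Throughput Profile · Concavity-Convexity · Generalization Bounds · Minimax Rates

## 1 Introduction

The throughput profile of a data transport infrastructure gives its expected throughput as a function of the RTT $\tau$. The measurements of Rao et al. [15] associate concave regions of this profile with well-tuned transfers, and convex regions with buffer or credit limits. To locate these regions they fit *profiles* of the form

$$
f(\tau)=\begin{cases}g_{a_1,t_1}(\tau),&\tau\le s,\\ g_{a_2,t_2}(\tau),&\tau>s,\end{cases}
\qquad g_{a,t}(\tau)=\sigma\big(a(t-\tau)\big),\quad \sigma(z)=\frac1{1+e^{-z}}.
$$

Throughput is scaled to $[0,1]$, and we assign the transition-RTT $s$ to the left piece. Let $\mathscr M$ be the class of profiles with $|a_i|\le A$ and $|t_i|\le T$. Let $\mathscr C$ be the class of *concave-convex profiles*, defined by $a_1,a_2\ge0$ and $t_2\le s\le t_1$ with no other bounds.

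Write $I(f)$ for the expected squared error. Theorem 1 of [15] states that a least-squares fit $\hat f$ to $N$ i.i.d. measurements, with optimization error $\hat\varepsilon$, satisfies

$$
\mathbf P\Big\{I(\hat f)-\inf_{\mathscr M}I>\varepsilon+\hat\varepsilon\Big\}\le 2048\,\frac{AT}{\varepsilon^2}\,e^{-\varepsilon^2N/512}. \tag{1.1}
$$

General theory gives more. Since $\mathscr M$ has bounded pseudo-dimension, the method of Rakhlin, Sridharan and Tsybakov [14, Theorem 3 and Remark 4] has excess error $O(\log(N/\delta)/N)$ with probability $1-\delta$. They show that the factor $\log N$ is necessary for some classes of bounded pseudo-dimension. This is the best earlier distribution-free rate for $\mathscr M$ that we know of. The local bounds of [8, 12, 13] are expressed through complexity measures that must still be evaluated for the class at hand.

We find the exact order of the best guarantee. Let the RTTs take at most $n$ values, where $n=\infty$ is allowed, and put

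$$
\Lambda=\min\{n,\ N,\ \log(eNAT)\},\qquad \Lambda_0=\min\{n,\ \log(eN)\}.
$$

Our results are as follows, with absolute constants $C,c>0$.

(i) For $\mathscr C$, an average of two least-squares fits replaces the right side of (1.1) by $C\Lambda_0e^{-c\varepsilon N}$. The measurements need only be independent (Theorem 1).

(ii) For the full class $\mathscr M$, with $AT\ge1$ and i.i.d. measurements having RTTs in $[0,T]$, we construct an estimator with confidence bound $C\Lambda e^{-c\varepsilon N}$ (Theorem 2).

(iii) For $AT\ge1$, the resulting error rates are optimal over all estimators, simultaneously in $N$, $n$, $AT$ and $\delta\le1/8$ (Theorem 3).

(iv) For $AT\ge1$ and $n\ge3$, estimators with values in $\mathscr M$ cannot improve on $N^{-1/2}$, so a change of estimator is necessary (Theorem 4).

In particular, for $n=\infty$ and fixed confidence, the optimal rate for $\mathscr M$ is $(\log\log N)/N$, even when $AT$ grows polynomially in $N$.

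Iterated-logarithm rates were found by Gao, Han and Zhang [4] for monotone step functions, and by Shen, Han and Han [16] for splines. These results concern equally spaced designs with additive noise, and their oracle inequalities have leading constants greater than one. Feng et al. [3] study least squares over the much larger nonparametric class of S-shaped functions. In our setting the RTT distribution is arbitrary and unknown, the regression function is arbitrary, and the leading constant is one.

The main difficulty is that $\mathscr M$ contains narrow bumps at many locations, so that the usual localization argument loses a logarithm. We show that one of two things happens. Either a piecewise constant predictor already performs as well as the target profile on the affected region, or the number of plausible bump locations can be reduced by repeatedly taking square roots.

Section 2 gives the measurement model and standard tools. Section 3 studies the local geometry of profiles. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

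## 2 Measurements and Errors

The measurements $(\tau_i,\theta_i)\in\mathbb R\times[0,1]$, $i=1,\dots,N$, are independent. Let $P$ be the average of their laws. This is their common law in the i.i.d. case, and it also covers repeated measurements at RTTs chosen in advance. Let $P_N$ be the empirical measure. The *expected* and *empirical errors* are

$$
I(f)=P(f(\tau)-\theta)^2,\qquad \hat I(f)=P_N(f(\tau)-\theta)^2 .
$$

For a function $v$ and an index set $J$, write

$$
\|v\|^2=Pv^2,\qquad |v|_J^2=\sum_{i\in J}v(\tau_i)^2 .
$$

We write $|v|_N$ when $J=\{1,\dots,N\}$.

Our estimators use several least-squares fits. The number $\hat\varepsilon$, which may depend on the data, bounds the amount by which each fit misses the infimum of its mean-squared objective. One can always arrange $\hat\varepsilon\le1/N$. As usual, suprema and selected fits are taken to be measurable. The letters $C,c$ denote positive absolute constants that may change between occurrences.

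The *pseudo-dimension* of a class is the VC dimension of its subgraphs. In the coordinates $(\tau,\sigma^{-1}(\theta))$, the subgraph of a profile is a fixed Boolean combination of three half-planes. Hence the class of all profiles has pseudo-dimension bounded by an absolute constant. Pseudo-dimension does not increase under $f\mapsto\varphi(\tau,\theta,f(\tau))$ when $\varphi$ is nondecreasing, or nonincreasing, in its last argument. We call a class *simple* if its pseudo-dimension is bounded by an absolute constant.

We use three standard facts.

**(F1)** [18, Theorem 2.6.7] Suppose that the functions of a simple class are bounded in absolute value by a function $D$. For any probability measure $Q$ and $0<\rho<1$, the class is covered by $(C/\rho)^C$ balls in $L_2(Q)$ of radius $\rho\|D\|_{L_2(Q)}$.

**(F2)** (Pollard's relative deviation inequality [7], combined with (F1).) Take $m\ge3$ i.i.d. measurements, a simple class of $[0,1]$-valued functions, and $0<\alpha\le1/2$. With probability at least $1-1/m$, every $\varphi$ in the class satisfies

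$$
|P_m\varphi-P\varphi|\le\alpha P\varphi+\frac{C\log m}{\alpha m}.
$$

**(F3)** (Dudley's inequality [19, Theorem 8.1.6].) Let $V\subset\mathbb R^N$ contain $0$, have Euclidean diameter at most $R$, and have covering numbers $\mathscr N(\rho)$. For independent uniform signs $\xi_i$ and $x\ge0$, with probability at least $1-2e^{-x}$,

$$
\sup_{v\in V}\sum_i\xi_iv_i\le C\int_0^R\sqrt{\log\mathscr N(\rho)}\,d\rho+CR\sqrt x .
$$

## 3 Throughput Profiles: Local Geometry

For a class $\mathscr H$ of $[0,1]$-valued functions and $f\in\mathscr H$, define

$$
\Gamma(\mathscr H,f)=1+\sup_{r\ge1}\frac1{r^2}\sum_{i=1}^N\ \sup\big\{(h-f)^2(\tau_i):h\in\mathscr H,\ |h-f|_N\le r\big\}.
$$

This is an empirical version of Alexander's capacity, in the envelope form used by Giné and Koltchinskii [5]. Each distinct RTT contributes at most $r^2$ to the sum, and so does each member of $\mathscr H$. Therefore

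$$
\Gamma(\mathscr H,f)\le1+\min\Big\{n,\ N,\ \#\mathscr H,\ \sum_i\sup_{h\in\mathscr H}(h-f)^2(\tau_i)\Big\}. \tag{3.1}
$$

Since $\sigma'=\sigma(1-\sigma)$ and $|(\log\sigma')'|\le1$, we also have

$$
\sigma'(z')\le e^{|z-z'|}\sigma'(z)\qquad\text{for all }z,z'. \tag{3.2}
$$

### 3.1 Concave-Convex Profiles

**Lemma 1.** *For any real RTTs and any $f\in\mathscr C$, we have $\Gamma(\mathscr C,f)\le C\log^2(eN)$.*

*Proof.* Sort the RTTs, and call a set of consecutive indices a *run*. Put $\ell=\log(eN)$ and fix $r\ge1$. For a family $V$ of functions, let $E_J(V)=\sum_{i\in J}\sup_{v\in V}v(\tau_i)^2$.

*Monotone functions.* Suppose that every $v\in V$ is monotone on a run $J$ and satisfies $|v|_J\le R$. At the $j$th point of $J$, either all earlier or all later values of $v^2$ are at least the current one. That value is thus at most $R^2/j+R^2/(\#J+1-j)$. Summing gives

$$
E_J(V)\le2R^2\ell. \tag{3.3}
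$$

*One sigmoid.* Fix a run $J$ and a sigmoid $g=\sigma\circ z$, where $z$ is affine. Let $V$ consist of the differences $\tilde g-g$, where $\tilde g=\sigma\circ(z+d)$ with $d$ affine and $|\tilde g-g|_J\le r$. We claim that

$$
E_J(V)\le Cr^2\ell^2. \tag{3.4}
$$

Put $k=\lceil\log N\rceil$. Split $J$ into at most $2k+2$ runs, according as $z(\tau_i)$ lies in $(-\infty,-k]$, in one of the intervals $(j,j+1]$ with integer $-k\le j<k$, or in $(k,\infty)$.

On the run for $(j,j+1]$, integrating (3.2) shows that $|\tilde g-g|$ is within a factor $e$ of $|\sigma(j+d)-\sigma(j)|$. The function $\sigma(j+d(\tau))-\sigma(j)$ is monotone and has norm at most $er$ on this run. By (3.3), the run contributes at most $2e^4r^2\ell$.

On the run for $(-\infty,-k]$ we have $g\le1/N$. There $g$ has norm at most $1$, and the monotone function $\tilde g$ has norm at most $2r$. So (3.3) bounds the contribution by $Cr^2\ell$. The last run is treated in the same way using $1-g$. This proves (3.4).

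*Two sigmoids.* Let $\mathscr B=\{h\in\mathscr C:|h-f|_N\le r\}$. Let $J_-$ be the indices at which every member of $\mathscr B$ uses its left piece, and $J_+$ those at which every member uses its right piece. Bound (3.4) applies to these two runs. The remaining indices form a run $J_0$.

Let $s$ be the transition of $f$. Consider the indices in $J_0$ with $\tau_i>s$, if there are any. Some $h\in\mathscr B$ uses its left piece at the largest of them. Then $h\ge1/2\ge f$ at all of them, so $f-1/2$ has norm at most $r$ there. The indices in $J_0$ with $\tau_i\le s$ are handled symmetrically.

It follows that $|f-1/2|_{J_0}\le2r$, and that $|h-1/2|_{J_0}\le3r$ for every $h\in\mathscr B$. All members of $\mathscr C$ are nonincreasing. Applying (3.3) to the functions $h-1/2$ bounds the contribution of $J_0$ by $Cr^2\ell$. □

### 3.2 General Two-Sigmoid Profiles

Lemma 1 fails for $\mathscr M$. Take $N\le AT$, $\tau_j=jT/N$ and $f=g_{A,-T}$. The profile that equals $g_{-A,\tau_j}$ up to $\tau_j$, and $f$ afterwards, is within distance $1$ of $f$ in $|\cdot|_N$. It exceeds $f$ by at least $1/5$ at $\tau_j$. Hence $\Gamma(\mathscr M,f)\ge N/25$.

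The next lemma will confine such bumps to regions on which $f$ or $1-f$ has small norm. It is a truncated analogue of the logarithmic bound on sequential leverages in linear regression [9].

**Lemma 2.** *Let $AT\ge1$, $m\ge1$, $r\ge1$ and $L=\log(emAT)$. Let $\nu$ be a measure on $[0,T]$ of total mass at most $m$. Fix $f_0\in\mathscr M$, and put $d_f=\sigma^{-1}(f)-\sigma^{-1}(f_0)$. If $\mathscr B\subset\mathscr M$ satisfies $\int\min(d_f^2,1)\,d\nu\le r^2$ for all $f\in\mathscr B$, then*

$$
\int\sup_{f\in\mathscr B}\min(d_f^2,1)\,d\nu\le Cr^2L^3 .
$$

*Proof.* Let $J$ be one of the two intervals on which $f_0$ is a single sigmoid, and let $\tau\in J$. Each $f$ has only one transition. So $d_f$ is affine on $J\cap[0,\tau]$ or on $J\cap[\tau,T]$, with slope at most $2A$ in absolute value. After restricting $\nu$ to $J$, and reflecting $[0,T]$ if necessary, it suffices to bound $\int D^2\,d\nu$, where

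$$
D(\tau)=\sup\Big\{\min(|d(\tau)|,1):\ d\text{ affine},\ |d'|\le2A,\ \int_{[0,\tau]}\min(d^2,1)\,d\nu\le r^2\Big\}.
$$

Let $Q(u)=\inf\{\tau:\nu[0,\tau]\ge u\}$ for $0<u\le\nu[0,T]$. This nondecreasing map sends Lebesgue measure to $\nu$, so the required integral is $\int D(Q(u))^2\,du$. Every $d$ admissible at $Q(u)$ satisfies

$$
\int_0^u\min\big(d(Q(v))^2,1\big)\,dv\le r^2. \tag{3.5}
$$

The range $u\le1$ contributes at most $1$. Put $\eta=1/(2A\sqrt m)$. Split each range $2^k<u\le2^{k+1}$, $k\ge0$, into cells according as $Q(u)-Q(2^k)$ lies in $[0,\eta]$, $(\eta,2\eta]$, $(2\eta,4\eta]$, and so on. Each cell is an interval, and there are at most $CL^2$ cells in total.

Consider a cell with left endpoint $u_0$, and a point $u>u_0$ in it. Put $\rho=r/\sqrt{u-u_0}\ge m^{-1/2}$, and suppose that $\rho<1$. Since $u-u_0\le2^k$, (3.5) gives points $v\in(u_0,u)$ and $v'\in(0,2^k]$ with

$$
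|d(Q(v))|\le\rho,\qquad |d(Q(v'))|\le\rho .
$$

In the cell for $[0,\eta]$, this yields $|d(Q(u))|\le\rho+2A\eta\le2\rho$. In every other cell,

$$
Q(u)-Q(v)\le Q(v)-Q(2^k)\le Q(v)-Q(v'),
$$

and affine extrapolation yields $|d(Q(u))|\le3\rho$.

Thus $D(Q(u))^2\le\min\{1,9r^2/(u-u_0)\}$, which also holds when $\rho\ge1$. Each cell contributes at most $1+9r^2\log m$, and the lemma follows. □

## 4 Confidence Probability Estimates

### 4.1 Estimates for Concave-Convex Profiles

The *averaged fit* over a class $\mathscr H$ is computed as follows.

1. Let $h_1$ be a least-squares fit in $\mathscr H$ to the responses $\theta_i$.
2. Let $h_2$ be a least-squares fit in $\mathscr H$ to the responses $h_1(\tau_i)+\frac32(\theta_i-h_1(\tau_i))$.
3. Return $\hat h=(h_1+h_2)/2$.

This is a variant of Audibert's star estimator [1], of two-step greedy Q-aggregation [2], and of the midpoint estimator of [8]. Its analysis combines the curvature argument of Q-aggregation [2, 10] with offset symmetrization [12]. We give the proof because we need a bound in terms of $\Gamma$.

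**Lemma 3.** *Let $\mathscr H$ be a simple class of $[0,1]$-valued functions, $f\in\mathscr H$, $\Gamma=\Gamma(\mathscr H,f)$ and $\varepsilon>0$. For independent measurements, with probability at least $1-8\sqrt{\mathbf E\Gamma}\,e^{-c\varepsilon N}$,*

$$
I(\hat h)-I(f)+\frac{|h_1-f|_N^2}{24N}\le\varepsilon+\hat\varepsilon .
$$

*Proof.* Up to an additive constant, the objective of the second fit is $\frac32\big[\hat I(h)-|h-h_1|_N^2/(3N)\big]$. Also,

$$
\hat I(\hat h)=\tfrac12\hat I(h_1)+\tfrac12\hat I(h_2)-\frac{|h_1-h_2|_N^2}{4N}.
$$

Comparing each fit with $f$ gives

$$
\hat I(\hat h)-\hat I(f)\le\hat\varepsilon-\frac{|h_1-f|_N^2}{6N}-\frac{|h_1-h_2|_N^2}{12N}.
$$

For any pair $(h_1,h_2)\in\mathscr H^2$, put

$$
q=(h_1-f)^2+(h_2-f)^2,\qquad \phi=\Big(\frac{h_1+h_2}2-\theta\Big)^2-(f-\theta)^2 .
$$

We have $q\le3(h_1-f)^2+2(h_1-h_2)^2$. Hence the left side of the asserted inequality is at most $\hat\varepsilon+W/N$, where

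$$
W=N\sup_{\mathscr H^2}\Big[(P-P_N)\phi-\frac{P_Nq}{24}\Big].
$$

Set $u=\phi+q/48$, and let $u_i,q_i$ denote values at the $i$th measurement. Then

$$
W=\sup_{\mathscr H^2}\sum_i\Big[\mathbf Eu_i-u_i-\frac{\mathbf Eq_i+q_i}{48}\Big].
$$

Replace the expectations by an independent copy of the sample, using Jensen's inequality. Then exchange each measurement with its copy at random, and apply the Cauchy-Schwarz inequality. For $\lambda>0$ this gives

$$
\mathbf Ee^{\lambda W}\le\mathbf Ee^{2\lambda W'},\qquad W'=\sup_{\mathscr H^2}\sum_i\Big[\xi_iu_i-\frac{q_i}{48}\Big].
$$

Condition on the measurements. The value $u_i$ is $2$-Lipschitz in each of $h_1(\tau_i)$ and $h_2(\tau_i)$, and it vanishes for the pair $(f,f)$. Fix $r\ge1$ and consider the vectors $(u_i)$ with $\sum_iq_i\le r^2$. They have norm at most $4r$. The functions $h-f$ with $|h-f|_N\le r$ have an envelope of norm at most $r\sqrt\Gamma$. By (F1), the vectors $(u_i)$ are therefore covered by $(C\Gamma/\rho)^C$ balls of radius $\rho r$, for $0<\rho<1$. By (F3), with probability at least $1-2e^{-x}$,

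$$
\sup_{\sum q_i\le r^2}\sum_i\xi_iu_i\le Cr\sqrt{\log(2\Gamma)+x}.
$$

Apply this with $r=2^k$ and with $x+k$ in place of $x$, for all $k\ge0$. If $k\ge0$ is the least integer with $\sum q_i\le4^k$, then $\sum q_i\ge(4^k-1)/4$. So with probability at least $1-4e^{-x}$,

$$
W'\le\sup_{k\ge0}\Big[C2^k\sqrt{\log(2\Gamma)+x+k}-\frac{4^k-1}{192}\Big]\le C_1\big(\log(2\Gamma)+x\big),
$$

where $C_1$ is absolute. Integrating this tail gives $\mathbf E_\xi e^{W'/(2C_1)}\le5\sqrt{2\Gamma}\le8\sqrt\Gamma$. Take $\lambda=1/(4C_1)$, average over the measurements, and apply Markov's inequality. □

**Theorem 1.** *Let $\mathscr H$ be any nonempty subclass of $\mathscr C$. Suppose that the $N$ measurements are independent, with throughput in $[0,1]$ and RTTs in a set of at most $n$ real numbers. The averaged fit $\hat h$ over $\mathscr H$ satisfies, for every $\varepsilon>0$,*

$$
\mathbf P\Big\{I(\hat h)-\inf_{\mathscr H}I>\varepsilon+\hat\varepsilon\Big\}\le C\min\{n,\log(eN)\}\,e^{-c\varepsilon N}.
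$$

*Proof.* Choose $f\in\mathscr H$ within $\varepsilon/2$ of the infimum. By (3.1) and Lemma 1, $\Gamma(\mathscr H,f)\le C\Lambda_0^2$. Apply Lemma 3 with $\varepsilon/2$. □

This estimate remains interpretable. It is nonincreasing, concave to the left of both fitted transitions, and convex to the right of both.

### 4.2 Estimates for Low-Throughput Regions

We next treat regions on which the competing profiles have small norm. The argument uses the nonnegativity of throughput. As in Good's frequency estimates [6], the number of locations that reach one count level reflects the total mass of those at the preceding level.

In the rest of this section, $m$ is larger than a sufficiently large absolute constant. Since $L\ge\log m$, constants can then be absorbed into powers of $L$.

**Lemma 4.** *Let $L\ge\log m$, $Z\subset[0,T]$ and a nonempty class $\mathscr B\subset\mathscr M$ be given. From $3m$ i.i.d. measurements one can construct two $[0,1]$-valued functions $\psi_1,\psi_2$, vanishing outside $Z$, with the following property. Suppose that*

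$$
mP(f^2\mathbf 1_Z)\le L^6\qquad\text{for all }f\in\mathscr B. \tag{4.1}
$$

*Then, for each $f^*\in\mathscr B$ and $1/m\le\delta<1$, with probability at least $1-C\delta$,*

$$
\min\{I(\psi_1),I(\psi_2)\}\le I(f^*\mathbf 1_Z)+2\hat\varepsilon+\frac{C\log(L/\delta)}m .
$$

*Proof.* Put

$$
b=L^{-11},\qquad w=\lceil L^{29}\rceil,\qquad K=\lceil\log_2\log_2m\rceil .
$$

Split the measurements into three batches of size $m$.

*Construction.* Sort the first-batch RTTs that lie in $Z$, with multiplicity, and take every $w$th one as a cut point. The cut points partition $Z$ into singletons and the intersections of $Z$ with the complementary intervals. A piece containing fewer than $w$ first-batch RTTs is called a *block*. Only the singleton cut points can fail to be blocks, and there are at most $m$ blocks.

For $0\le j\le K$, let $S_j$ be the set of blocks in which the second-batch throughputs sum to at least $2j$. Let $U_j$ be the union of these blocks. Define

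$$
\mathscr E=\big\{\beta\mathbf 1_{J\cap U}:\ \beta\in[0,1],\ J\text{ an interval},\ U\in\{Z,U_0,\dots,U_K\}\big\}.
$$

The sets $U$ are nested, so $\mathscr E$ is simple.

Using the third batch, let $\psi_1$ be the averaged fit over $\mathscr E$. Let $\psi_2$ be the sum of the averaged fit over $\{f\mathbf 1_{U_K}:f\in\mathscr B\}$ and a least-squares fit over

$$
\mathscr L=\{\min(f,b)\mathbf 1_{Z\setminus U_K}:f\in\mathscr B\}.
$$

For the analysis, write $y(V)=P(\theta\mathbf 1_V)$, and define the *gain*

$$
G(h)=I(0)-I(h)=P(2\theta h-h^2).
$$

Gains add over functions with disjoint supports.

*Step 1: six blocks cover the set where $f^*$ exceeds $b$.* Apply (F2) with $\alpha=1/2$ to the indicators of the sets $J\cap Z$. With probability at least $1-1/m$, the first-batch count of every such set differs from $mP(J\cap Z)$ by at most $\frac12mP(J\cap Z)+CL$. We work on this event. Every block $B$ then satisfies

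$$
mP(B)\le L^{30}. \tag{4.2}
$$

Let $Y=Z\cap\{f^*>b\}$. By (4.1), $mP(Y)\le L^{28}$. The set $Y$ is a union of at most two sets $J\cap Z$ with $J$ an interval, and each of these contains fewer than $w$ first-batch RTTs. Each such $J$ therefore contains at most one cut point, and that point is a block. Hence at most six blocks cover $Y$.

*Step 2: a dichotomy.* Put $G^*=\sup_{\mathscr E}G$, which depends only on the first two batches. Optimizing over $\beta$ gives

$$
y(V)\le\sqrt{G^*P(V)} \tag{4.3}
$$

for every set $V=J\cap U$ in the definition of $\mathscr E$. By Lemma 3 and (3.1), with probability at least $1-1/m$,

$$
G(\psi_1)\ge G^*-L^2/m-\hat\varepsilon .
$$

If $G^*\ge G(f^*\mathbf 1_Z)+L^2/m$, then $\psi_1$ satisfies the conclusion. For the rest of the proof, assume that

$$
G^*<G(f^*\mathbf 1_Z)+L^2/m. \tag{4.4}
$$

For $f\in\mathscr B$, each set $\{f>x\}$ is a union of at most two intervals. By (4.1), (4.3) and Markov's inequality,

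$$
P(\theta f\mathbf 1_Z)=\int_0^1y(Z\cap\{f>x\})\,dx\le2\sqrt{G^*}\int_0^1\min\Big\{1,\frac{L^3}{x\sqrt m}\Big\}dx\le2L^4\sqrt{G^*/m}.
$$

Since $G(f^*\mathbf 1_Z)\le2P(\theta f^*\mathbf 1_Z)$, (4.4) gives $mG^*\le4L^4\sqrt{mG^*}+L^2$. Thus $\sqrt{mG^*}\le L^5$. Together with (4.2) and (4.3), this yields

$$
mP(\theta f\mathbf 1_Z)\le L^{10}\quad(f\in\mathscr B),\qquad m\,y(U_j)\le L^{20}\sqrt{\#S_j}. \tag{4.5}
$$

*Step 3: few blocks reach level $K$.* Condition on the first batch only, and reveal the second batch one measurement at a time. Fix $j<K$. Let $U_j^{(i)}\subset U_j$ be the set computed from the first $i$ measurements, and put

$$
X_i=\theta_i\mathbf 1\{\tau_i\in U_j^{(i-1)}\}.
$$

Given the past, $X_i\in[0,1]$ has mean $y(U_j^{(i-1)})$. Hence the products of the variables $\exp\big(X_i-(e-1)y(U_j^{(i-1)})\big)$ form a supermartingale. With probability at least $1-m^{-2}$,

$$
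\sum_iX_i\le2m\,y(U_j)+2\log m .
$$

When a block enters $S_j$, its throughput sum is less than $2j+1$. To enter $S_{j+1}$ it must then receive further throughput of at least $1$. So $\#S_{j+1}\le\sum_iX_i$.

These bounds hold for all $j<K$ with probability at least $1-1/m$, and their derivation does not use (4.4). When (4.4) also holds, (4.5) gives

$$
\#S_{j+1}\le L^{21}\sqrt{\max(1,\#S_j)} .
$$

By induction, $\#S_j\le L^{42}m^{2^{-j}}$. Therefore $\#S_K\le2L^{42}$, and $mP(U_K)\le2L^{72}$ by (4.2).

By the last bound in (3.1), the class $\{f\mathbf 1_{U_K}:f\in\mathscr B\}$ has $\mathbf E\Gamma\le1+2L^{72}$ on the third batch. Lemma 3 shows that, with probability at least $1-\delta$, its averaged fit has gain at least

$$
G(f^*\mathbf 1_{U_K})-\hat\varepsilon-\frac{C\log(L/\delta)}m. \tag{4.6}
$$

*Step 4: truncation outside $U_K$ costs little.* The blocks covering $Y$ do not depend on the second batch. If one of them has $m\,y(B)\ge4K+8\log(1/\delta)$, the multiplicative Chernoff bound gives

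$$
\mathbf P\{B\notin S_K\}\le e^{-m\,y(B)/8}\le\delta .
$$

Since $K\le C\log L$, we have $y(Y\setminus U_K)\le C\log(L/\delta)/m$ with probability at least $1-6\delta$. Replacing $f^*$ by $\min(f^*,b)$ increases the squared error pointwise by at most $2\theta\mathbf 1\{f^*>b\}$. Thus

$$
\sup_{\mathscr L}G\ge G(f^*\mathbf 1_{Z\setminus U_K})-\frac{C\log(L/\delta)}m. \tag{4.7}
$$

*Step 5: fitting the truncated class.* For $h\in\mathscr L$, let $\varphi$ be $\theta h$ or $h^2$. Then $0\le\varphi\le b$, and $mP\varphi\le L^{10}$ by (4.1) and (4.5). Apply (F2) on the third batch to the two simple classes of functions $\varphi/b$, with $\alpha=L^{-10}$. With probability at least $1-2/m$, uniformly over $\mathscr L$,

$$
|P_m\varphi-P\varphi|\le\alpha P\varphi+\frac{CbL}{\alpha m}\le\frac Cm .
$$

The least-squares fit over $\mathscr L$ therefore has gain at least $\sup_{\mathscr L}G-\hat\varepsilon-C/m$. Combining this with (4.6) and (4.7) proves the required bound for $\psi_2$. The failure probabilities sum to at most $C\delta$. □

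### 4.3 Estimates for General Two-Sigmoid Profiles

We now improve (1.1) for the full class $\mathscr M$.

**Theorem 2.** *Let $AT\ge1$. There is an estimator $\tilde f$, specified by $N$, $A$ and $T$, with the following property. For $N$ i.i.d. measurements from any distribution on $[0,T]\times[0,1]$ having at most $n$ RTT values, and for every $\varepsilon>0$,*

$$
\mathbf P\Big\{I(\tilde f)-\inf_{\mathscr M}I>\varepsilon+6\hat\varepsilon\Big\}\le C\min\{n,N,\log(eNAT)\}\,e^{-c\varepsilon N}.
$$

*Proof.* Excess errors of $[0,1]$-valued functions are at most $1$, so we may assume that $N$ exceeds an absolute constant. Take five disjoint batches of size $m=\lfloor N/5\rfloor$, and put $L=\log(emAT)$.

*Construction.* On the first batch, compute the averaged fit $\hat h$ over $\mathscr M$, and call its first least-squares fit $f_0$. Using the first-batch norm, define

$$
\mathscr B=\{f\in\mathscr M:|f-f_0|_m\le L\},\qquad
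\Delta=\sup_{f\in\mathscr B}\min\big\{|\sigma^{-1}(f)-\sigma^{-1}(f_0)|,1\big\}.
$$

Partition $[0,T]$ into

$$
R=\{\Delta<1\},\qquad Z_0=\{\Delta=1,\ f_0\le\tfrac12\},\qquad Z_1=\{\Delta=1,\ f_0>\tfrac12\}.
$$

Batches two to four give predictors on these three regions.

- On $R$, use the averaged fit over $\{f\mathbf 1_R:f\in\mathscr B\}$, computed from batch four.
- On $Z_0$, use either of the two functions of Lemma 4.
- On $Z_1$, apply Lemma 4 to the responses $1-\theta$ and the class $1-\mathscr B\subset\mathscr M$, and use one minus either output.

This gives four predictors on $[0,T]$, and $\hat h$ is a fifth. Let $\tilde f$ be the averaged fit over these five functions, computed from the last batch.

*Analysis.* Fix $f^*\in\mathscr M$ with $I(f^*)\le\inf_{\mathscr M}I+1/N$. First suppose that $1/m\le\delta<1$. By Lemma 3 and (3.1), with probability at least $1-1/m$,

$$
I(\hat h)-I(f^*)+\frac{|f_0-f^*|_m^2}{24m}\le\hat\varepsilon+\frac{C\log m}m .
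$$

On this event, $f^*\notin\mathscr B$ implies $I(\hat h)\le I(f^*)+\hat\varepsilon$. It remains to consider the case $f^*\in\mathscr B$.

Apply (F2) on the first batch, with $\alpha=1/2$, to the functions $(f-f^*)_+^2$ and $(f^*-f)_+^2$ for $f\in\mathscr M$. Outside an event of probability $2/m$,

$$
m\|f-f^*\|^2\le2|f-f^*|_m^2+CL\qquad\text{for all }f\in\mathscr M.
$$

Since $f_0,f^*\in\mathscr B$, it follows that $m\|f-f_0\|^2\le CL^2$ for all $f\in\mathscr B$.

Put $\omega=f_0(1-f_0)$ and $d_f=\sigma^{-1}(f)-\sigma^{-1}(f_0)$. By (3.2), pointwise,

$$
|f-f_0|\ge e^{-1}\omega\min(|d_f|,1),\qquad\text{and}\qquad |f-f_0|\le e\,\omega|d_f|\ \text{ where }|d_f|\le1 .
$$

By the first inequality, Lemma 2 applies to the measure $d\nu=m\omega^2\,dP$ on $[0,T]$, with $r^2=CL^2$. It gives

$$
mP(\omega^2\Delta^2)\le CL^5 .
$$

On $R$, the second inequality gives $|f-f^*|\le2e\omega\Delta$ for all $f\in\mathscr B$. On $Z_0$ we have $f_0\le2\omega\Delta$, and on $Z_1$ we have $1-f_0\le2\omega\Delta$. Consequently

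$$
mP\Big(\mathbf 1_R\sup_{f\in\mathscr B}(f-f^*)^2\Big)\le L^6,
$$

and every $f\in\mathscr B$ satisfies

$$
mP(f^2\mathbf 1_{Z_0})\le L^6,\qquad mP\big((1-f)^2\mathbf 1_{Z_1}\big)\le L^6 .
$$

Condition on the first batch. Lemma 3 applies on $R$ with $\mathbf E\Gamma\le1+L^6$, and Lemma 4 applies on $Z_0$ and $Z_1$. Errors add over the three regions. So, with probability at least $1-C\delta$, the best of the five predictors has error at most

$$
I(f^*)+5\hat\varepsilon+\frac{C\log(L/\delta)}m. \tag{4.8}
$$

For every $0<\delta<1$, Lemma 3 and (3.1) also give, with probability at least $1-\delta$,

$$
I(\hat h)\le I(f^*)+\hat\varepsilon+\frac{C\log(e\min(n,m)/\delta)}m .
$$

When $\delta<1/m$, this is itself a bound of the form (4.8). Taking the better of the two bounds, we may replace $L$ by $e\Lambda$ in (4.8), for every $0<\delta<1$.

The final fit is over five functions, so it has $\Gamma\le6$. With probability at least $1-\delta$ it adds at most $\hat\varepsilon+C\log(e/\delta)/m$. Hence, with probability at least $1-C\delta$,

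$$
I(\tilde f)-\inf_{\mathscr M}I\le6\hat\varepsilon+\frac{C\log(e\Lambda/\delta)}N .
$$

The estimator does not depend on $\delta$, so solving for $\delta$ gives the stated bound. □

Compared with (1.1), the exponent is linear in $\varepsilon$ and the prefactor is at most logarithmic in $AT$. For a testbed with a fixed set of RTTs, the excess error at fixed confidence is $O(1/N)$, uniformly in $A$ and $T$, provided that $\hat\varepsilon\le1/N$.

## 5 Limits of Generic Machine Learning Methods

We now show that no learning method improves on these rates. Estimators in this section may be randomized. We use two standard testing bounds [17, Chapter 2].

- A test between two laws with Kullback-Leibler divergence at most $D$ errs with probability at least $e^{-D}/4$ under one of them.
- If each of $M$ laws has divergence at most $D$ from a common law, any test among them has average error probability at least $1-(D+\log2)/\log M$ (Fano's inequality).

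The divergence of Bernoulli$(p)$ from Bernoulli$(p')$ is at most $(p-p')^2/(p'(1-p'))$.

**Theorem 3.** *Let $AT\ge1$, $n,N\ge1$ and $0<\delta\le1/8$. For every estimator $\hat f$ based on $N$ i.i.d. measurements, there is a distribution on $[0,T]\times\{0,1\}$, with at most $n$ RTT values and with regression function $f\in\mathscr M$, such that*

$$
\mathbf P\Big\{I(\hat f)-I(f)\ge c\min\Big(1,\frac{\log(\Lambda/\delta)}N\Big)\Big\}>\delta .
$$

*The same statement holds with $\mathscr M\cap\mathscr C$ and $\Lambda_0$ in place of $\mathscr M$ and $\Lambda$.*

*Proof.* When $f$ is the regression function, $I(\hat f)-I(f)=\|\hat f-f\|^2$. We use the bounds $z/5\le\sigma(z)-1/2\le z/4$ for $0\le z\le1$.

*Dependence on $\delta$.* Put all RTTs at $0$, and let

$$
\gamma=\min\Big\{\frac15,\ \frac14\sqrt{\frac{\log(1/\delta)}N}\Big\}.
$$

Profiles in $\mathscr M\cap\mathscr C$ with $s=0$, $t_1=T$ and $0\le a_1\le1/T$ attain both $1/2$ and $1/2+\gamma$ at $0$. The two sample laws have divergence at most $4N\gamma^2\le\frac14\log(1/\delta)$. Under one of them, the excess error is therefore at least $\gamma^2/4$ with probability at least $\delta^{1/4}/4>\delta$.

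*Reduction to a packing.* Let $M\ge16$ and $\rho^2=(\log M)/N$. Suppose that some RTT distribution and profiles $f_1,\dots,f_M$ satisfy

$$
\|f_j-\tfrac12\|^2\le\rho^2/8,\qquad\|f_i-f_j\|\ge\rho/10\quad(i\ne j). \tag{5.1}
$$

Each sample law has divergence at most $\frac12\log M$ from the law with regression function $1/2$. Apply Fano's inequality to the test that chooses the $f_j$ nearest to $\hat f$. For some $j$, the excess error is at least $(\log M)/(400N)$ with probability at least $1/4$. We give two constructions of (5.1), each used only when its value of $M$ is at least $16$.

*Geometric probabilities.* This construction follows the multiscale idea of [4]. Take

$$
M=M_1:=\min\{n,\lfloor\tfrac12\log_2N\rfloor\}.
$$

Choose points $x_1<\dots<x_M$ in $[0,T/2]$, with probabilities $p_j=2^{j-1}/(2^M-1)$. Since $N\ge4^M$, we have $z_j:=\rho/\sqrt{p_j}\le1$. Let $f_j$ have parameters

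$$
a_1=z_j/T,\qquad t_1=T,\qquad s=x_j,\qquad a_2=t_2=0 .
$$

Then $f_j\in\mathscr M\cap\mathscr C$. The function $f_j-1/2$ lies in $[z_j/10,z_j/4]$ on $[0,x_j]$, a set of probability at most $2p_j$, and vanishes afterwards. This gives the first part of (5.1). For $i<j$, the point $x_j$ alone gives the second part.

*Geometric RTTs.* Take

$$
M=M_2:=\min\{n,\ \lfloor\sqrt N\rfloor,\ 1+\lfloor\log_2(AT)\rfloor\}.
$$

Use the uniform distribution on the points $x_j=2^{j-M}T$, $1\le j\le M$, and put $z=\rho\sqrt M\le1$. Let $f_j$ have parameters

$$
a_1=z/x_j,\qquad t_1=0,\qquad s=x_j,\qquad a_2=t_2=0 .
$$

Since $a_1\le2^{M-1}/T\le A$, we have $f_j\in\mathscr M$. Moreover,

$$
\|f_j-\tfrac12\|^2\le\frac{z^2}{16M}\sum_{k\ge0}4^{-k}=\frac{\rho^2}{12}.
$$

For $i<j$, the point $x_j$ gives $\|f_i-f_j\|\ge\rho/5$. So (5.1) holds.

*Combining the bounds.* Let $M=\max(M_1,M_2)\ge1$. If $M<n$, then $\log(eN)\le2M+3$, and either $N<(M+1)^2$ or $\log(AT)\le M$. If $M=n$, then $\Lambda\le M$. In all cases $\Lambda\le6M^2$.

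If $M<16$, the two-point bound proves the first assertion. Otherwise it follows from the larger of the two-point bound and the packing bound. The second assertion follows in the same way from the first construction, because $\Lambda_0\le2M_1+3$. □

Our estimators take values outside $\mathscr M$. That nonconvex classes can force this is a known phenomenon [11]. The next result verifies it for sigmoid profiles.

**Theorem 4.** *Let $AT\ge1$ and $0<\delta\le1/8$. For every estimator $\hat f$ with values in $\mathscr M$, based on $N$ i.i.d. measurements, there is a distribution on $[0,T]\times\{0,1\}$ with three RTT values such that*

$$
\mathbf P\Big\{I(\hat f)-\inf_{\mathscr M\cap\mathscr C}I\ge c\min\Big(1,\sqrt{\frac{\log(1/\delta)}N}\Big)\Big\}>\delta .
$$

*Proof.* Put $\gamma=\frac1{10}\min\{1,\sqrt{\log(1/\delta)/N}\}$. Let the RTT be uniform on $\{0,\eta,2\eta\}$, where $\eta>0$ is small. Let the throughput be Bernoulli, with respective means

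$$
\mu_\kappa=(0.7,\ 0.5+\kappa\gamma,\ 0.3),\qquad\kappa=\pm1 .
$$

The two sample laws have divergence at most $6N\gamma^2\le\frac14\log(1/\delta)$.

Give a profile the type $\chi=1$ if $s\ge\eta$, and $\chi=-1$ otherwise. A profile of type $1$ uses a single sigmoid at the first two RTTs, and a profile of type $-1$ does so at the last two. These sigmoids are $A/4$-Lipschitz. Hence, uniformly over $f\in\mathscr M$ of type $\chi$,

$$
\|f-\mu_\kappa\|^2\ge\frac{(0.2-\chi\kappa\gamma)^2}6-o(1)\qquad(\eta\to0).
$$

For $\chi=\kappa$, this value is attained up to $o(1)$ in $\mathscr M\cap\mathscr C$. Indeed, the choices $t_1=T$, $t_2=-T$ and $a_1,a_2\in[0,1/T]$ produce near $0$ any left level in $[0.5,0.7]$ and any right level in $[0.3,0.5]$.

For small $\eta$, a profile of the wrong type therefore has excess error at least $0.8\gamma/6-o(1)\ge\gamma/10$. The type of $\hat f$ is a test of $\kappa$. Under one of the two laws it is wrong with probability at least $\delta^{1/4}/4>\delta$. □

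## 6 Conclusions

Consider i.i.d. measurements with throughput in $[0,1]$ and at most $n$ RTT values in $[0,T]$, and let $AT\ge1$ and $\delta\le1/8$. The smallest excess error relative to $\mathscr M$ that can be guaranteed with confidence $1-\delta$ is, up to absolute constants,

$$
\min\left\{1,\ \frac{\log\min\{n,\ N,\ \log(eNAT)\}+\log(1/\delta)}{N}\right\}.
$$

For concave-convex profiles the inner minimum becomes $\min\{n,\log(eN)\}$, and two least-squares fits attain this rate.

The constants have not been optimized. The estimator of Theorem 2 in particular establishes the rate and is not intended for small samples. It would be of interest to find a simpler optimal estimator for $\mathscr M$. Our results concern prediction error, and they do not address the question raised in [15] of confidence estimates for the transition-RTT itself.
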